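# Validation Sample Complexity of Bilevel Programming in Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled differentiation (UD) can tune very many hyperparameters, but its stability bounds grow polynomially or faster with the number $T$ of outer steps. The bound for cross-validation (CV) grows only logarithmically. This paper determines how much data any algorithm needs to match, up to a small constant, the test risk that UD guarantees when its hypergradients have relative error $\varepsilon$. We show that CV over $T^{O(1/\varepsilon^2)}$ candidates matches UD in every dimension and for every inner problem. The candidates are built from rough reference data, such as noisily labeled or unlabeled samples. As a result $O(\varepsilon^{-2}\log T)$ validation samples suffice, and both this number and the exponent are optimal. Without reference data, $\tilde\Theta(T/\varepsilon^2)$ validation samples are necessary and sufficient. In the worst case, therefore, no regularization or reuse scheme improves on a fresh batch per step by more than logarithmic factors.

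## 1 Introduction

Hyperparameter optimization (HO) is often posed as a bilevel program [1, 2]. The inner level trains a model for given hyperparameters. The outer level chooses the hyperparameters using a validation set of size $m$. This set is usually the scarce resource: in data reweighting, a few clean samples guide the use of many noisy ones [2].

There are two standard ways to solve the outer level. *Cross-validation* (CV) selects the best of a fixed list of candidates. *Unrolled differentiation* (UD) takes $T$ gradient steps, each obtained by differentiating through $K$ inner steps.

Bao, Wu, Li, Zhu and Zhang [3] compared their generalization. They bounded the gap of CV with $T$ candidates by $O(\sqrt{\log T/m})$. For UD, their bound is polynomial in $T$ for stochastic steps of size $O(1/t)$ and exponential in $T$ for constant full-batch steps. They attributed the practical advantage of UD to the curse of dimensionality in CV. Wang et al. [4] later showed that the stability bound for UD is tight. These results concern particular algorithms, so they leave two questions:

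- *Can the optimization power of UD be combined with the generalization guarantee of CV?*
- *How much validation data does an arbitrary algorithm need in order to do as well as UD?*

We measure the power of UD by $R_\varepsilon$, the test risk it is guaranteed to reach when every hypergradient has relative error at most $\varepsilon$. Drawing a fresh batch at each step attains $R_\varepsilon$ with $\tilde O(T/\varepsilon^2)$ samples.

Our first contribution is to show that CV can simulate UD (Section 4.1). Suppose we also have $m'$ samples from a *reference distribution*, with respect to which the test distribution has bounded density. From these alone we build a list of $T^{O(1/\varepsilon^2)}$ candidates such that, for any fixed $\delta>0$,

$$\text{Expected risk of CV on the list}\;\le\;R_\varepsilon+\delta+O\!\left(\sqrt{\frac{\log T}{\varepsilon^2m}}\right).\tag{1}$$

No convexity or smoothness is assumed. The last term does not depend on $K$, the learning rates or any dimension. We also give a version that needs only $O(T+\varepsilon^{-2})$ hypergradient computations.

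Our second contribution is a pair of lower bounds that hold for all algorithms (Section 4.2). Together with Eq. (1), they show that for $T\ge\varepsilon^{-3}$ one can match UD up to a small constant exactly when

$$m\gtrsim\frac{\log T}{\varepsilon^2}\qquad\text{and}\qquad m+m'\gtrsim\frac{T}{\varepsilon^2}.\tag{2}$$

The first condition is tight up to a constant and the second up to logarithmic factors. Thus UD consumes data linearly in $T$, but only a logarithmic amount has to come from the test distribution.

Our third contribution is the tool behind both lower bounds (Section 4.3). We prove that UD on a bounded smooth loss can execute any smooth adaptive sequence of vector-valued queries, with logarithmic overhead and under adversarial errors.

## 2 Problem Formulation

Let $\lambda\in\mathbb R^d$ be the hyperparameter. Fix the training set and any inner randomness, and let $\hat\theta(\lambda)$ be the output of $K$ inner steps. For a validation loss $\ell$ and a test distribution $D$, write

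$$h(\lambda,z)=\ell(\lambda,\hat\theta(\lambda),z),\qquad R(\lambda)=\mathbb E_{z\sim D}\,h(\lambda,z).$$

The validation set consists of $m$ independent samples from $D$, and $\hat R$ is its empirical risk. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1.** The loss $h$ takes values in $[0,1]$ and is differentiable in $\lambda$. A positive, locally bounded function $L$ is known with $\|\nabla_\lambda h(\lambda,z)\|\le L(\lambda)$ for all $z$.

**Assumption 2.** There are $m'$ further independent samples from a distribution $Q$ with $dD/dQ\le B$. They are not used in the inner level, and only $B$ is known.

Assumption 2 holds in common tasks:

- **Noisy labels.** If each label is left intact with probability at least $1/2$, as in the experiments of [3], held-out noisy data give $B=2$.
- **Class imbalance.** Held-out training data give $B$ equal to the largest ratio of a test class frequency to its training frequency.
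- **Unlabeled inputs.** Attaching uniformly random labels gives $B$ equal to the number of classes.

An *HO algorithm* is any randomized map from the samples to $\mathbb R^d$. It may know $h$ completely and use unlimited computation.

## 3 Algorithms for the Outer Level

**Unrolled differentiation.** Fix an initial point $\lambda_0$ and learning rates $\alpha_0,\dots,\alpha_{T-1}$.

**Definition 1.** An *$\varepsilon$-run* of UD is a sequence with

$$\lambda_{t+1}=\lambda_t-\alpha_tg_t,\qquad\|g_t-\nabla R(\lambda_t)\|\le\varepsilon L(\lambda_t),\qquad 0\le t<T.$$

The *guaranteed risk* $R_\varepsilon$ is the supremum of $R(\lambda_T)$ over all $\varepsilon$-runs.

This is the quantity that analyses of inexact gradient descent control. For example, if $R$ is $\gamma$-smooth and $\alpha_t=1/\gamma$, each step of an $\varepsilon$-run lowers $R$ by at least $(\|\nabla R\|^2-\varepsilon^2L^2)/(2\gamma)$. Errors are relative to the size of the per-sample hypergradients, as minibatch errors are. The depth $K$ can affect this size, and hence $R_\varepsilon$.

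**Scripted UD.** Algorithm 1 runs UD on reweighted reference data. A *script* is a word $\sigma\in\{0,+1,-1\}^{T+k}$ with at most $k$ nonzero letters. It says when to correct the weights, and with which sign. All scripts share disjoint reference batches $Z_1,\dots,Z_{T+k}$ of size $b$ and independent vectors $\xi_1,\dots,\xi_{T+k}\sim N(0,I_d)$.

> **Algorithm 1** Scripted UD
>
> 1. Set $\lambda\leftarrow\lambda_0$, $t\leftarrow0$ and $w(\cdot)\leftarrow1$.
> 2. For rounds $j=1,2,\dots$, until $t=T$:
>    - Let $v(z)=\nabla_\lambda h(\lambda,z)/L(\lambda)$ and $g=\frac1b\sum_{z\in Z_j}w(z)v(z)$.
>    - If $\sigma_j=0$, *step*: $\lambda\leftarrow\lambda-\alpha_tL(\lambda)g$ and $t\leftarrow t+1$.
>    - Otherwise, *correct*: $w(\cdot)\leftarrow\mathrm{clip}_{[0,B]}\big(w(\cdot)+\frac{\varepsilon}{4}\sigma_j\langle\xi_j,v(\cdot)\rangle\big)$.
> 3. Return $\lambda$.

**Cross-validation.** Let $\mathcal L$ be the list of outputs of all scripts. It does not depend on the validation set. CV returns $\hat\lambda_{cv}\in\arg\min_{\mathcal L}\hat R$.

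**Guided UD.** The validation set can instead write one script online. In round $j$, put $\hat\Delta=\nabla\hat R(\lambda)/L(\lambda)-g$. Take $\sigma_j=0$ if $\|\hat\Delta\|\le3\varepsilon/4$ or if $k$ corrections have already been made. Otherwise take $\sigma_j=\mathrm{sign}\langle\xi_j,\hat\Delta\rangle$. Call the output $\hat\lambda_{g}$.

Evaluating $w$ on new samples needs no retraining. At each correction it suffices to store $\lambda$, $\xi_j$, the model $\hat\theta(\lambda)$ and its derivative along $\xi_j$.

## 4 Main Results

All proofs are in Appendices A and B.

### 4.1 Matching UD at the Rate of CV

For $\varepsilon,\delta\in(0,1/2]$, set

$$k=\Big\lceil C\Big(\frac B{\varepsilon^2}+\log\frac1\delta\Big)\Big\rceil,\qquad b=\Big\lceil\frac{CB^2}{\varepsilon^2}\log\frac{T+k}\delta\Big\rceil,\qquad H=k\log\frac{2e(T+k)}k .$$

**Theorem 1** (CV simulates UD). *Suppose Assumptions 1 and 2 hold and $m'\ge(T+k)b$. Then $|\mathcal L|\le e^H$, and with probability at least $1-\delta$ the list contains the endpoint of an $\varepsilon$-run. Moreover,*

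$$\mathbb E\,R(\hat\lambda_{cv})\le R_\varepsilon+\delta+\sqrt{\frac H{2m}} .$$

The bound for uniform random search in [3, Theorem 7] needs a number of candidates exponential in $d$. Theorem 1 shows that, when the aim is to compete with UD, a better list removes $d$ altogether.

The reason is that a wrong hypergradient reveals an error in the weights $w$. A random direction and one sign then move $w$ closer to $dD/dQ$, and this can happen only $O(B/\varepsilon^2)$ times.

**Theorem 2** (Generalization of guided UD). *Under the same conditions, for every $m$,*

$$\big|\mathbb E[R(\hat\lambda_g)-\hat R(\hat\lambda_g)]\big|\le\sqrt{\frac H{2m}} .$$

*If $m\ge CH/\varepsilon^2$, guided UD performs an $\varepsilon$-run with probability at least $1-2\delta$.*

Guided UD uses at most $T+k$ rounds. It pays an extra factor $\varepsilon^{-2}$ in samples, but its dependence on $T$ is still logarithmic.

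### 4.2 Lower Bounds for All Algorithms

Our lower bounds hold under very favorable conditions. Call an instance *regular* if:

- the inner loss is $\frac12\|\theta-\lambda\|^2$ with learning rate 1, so that $\hat\theta(\lambda)=\lambda$ for every $K\ge1$;
- $h$ is $C^2$ in $\lambda$, satisfies Assumption 1 with $L\equiv1$, and is $\gamma$-smooth for some $\gamma\le T$;
- the outer learning rate is the constant $1/\gamma$.

Below, $\delta_0>0$ is an absolute constant.

**Theorem 3** (Optimality of Theorem 1). *Let $\varepsilon\le c$ and $T\ge\varepsilon^{-3}$. There are a regular instance, a known distribution $Q$, and a family of distributions $D$ with $dD/dQ\le2$ such that:*

*(a) every HO algorithm with $m\le c\,\varepsilon^{-2}\log T$ has expected risk at least $R_\varepsilon+2\delta_0$ for some $D$;*

*(b) every random list $\mathcal L$ of at most $T^{c/\varepsilon^2}$ candidates, drawn without samples from $D$, has $\mathbb E\min_{\mathcal L}R\ge R_\varepsilon+2\delta_0$ for some $D$.*

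**Theorem 4** (Linear cost without reference data). *Let $\varepsilon\le c$ and $T\ge C\log(1/\varepsilon)$. There is a regular instance on which every HO algorithm that receives only*

$$m\le\frac{c\,T}{\varepsilon^2\log(T/\varepsilon)}$$

*samples has expected risk at least $R_\varepsilon+2\delta_0$ for some $D$.*

The algorithm in Theorem 4 need not follow UD, estimate a gradient or find a stationary point. It only has to produce a comparable test risk. The theorem therefore covers weight decay in either level, early stopping, added noise and implicit differentiation.

**Corollary 1** (Data requirements of UD). *Let $B=2$, $\varepsilon\le c$ and $T\ge\varepsilon^{-3}$. Expected risk $R_\varepsilon+\delta_0$ is achievable on every instance, for all $(D,Q)$, if*

$$m\ge C\varepsilon^{-2}\log T\quad\text{and}\quad m+m'\ge C\varepsilon^{-2}T\log T .$$

*It is not achievable if $m\le c\,\varepsilon^{-2}\log T$ or if $m+m'\le c\,\varepsilon^{-2}T/\log T$.*

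### 4.3 UD Executes Adaptive Programs

**Definition 2.** A *program* of length $N\ge1$ and scale $M\ge1$ consists of Euclidean spaces $E_1,\dots,E_N$, queries $g_t(u_1,\dots,u_{t-1};z)\in E_t$, and a reward $F=g_{N+1}(u_1,\dots,u_N;z)\in\mathbb R$. For each $t\le N+1$, the map $g_t$ is $C^2$ in $u$ and has norm at most 2. Its first two derivatives also have norm at most 2 when increments are measured by

$$\|v\|_t^2=\sum_{j<t}M^{2(t-j)}\|v_j\|^2 .$$

Write $\bar g_t$ and $\bar F$ for means under $D$. Given $a>0$, call $D$ *admissible* if $\|\bar g_t(u)\|\le2a$ for all $u$ and all $t\le N$. Call $u$ a *transcript* if $\|u_t-\bar g_t(u)/a\|\le1/10$ for all $t\le N$.

**Theorem 5** (Universality of UD). *There are absolute constants $A,\kappa>0$ with the following property. Let $\varepsilon\le c$, $a=A\varepsilon$ and $T\ge CN\log(MT/\varepsilon)$. For every program there are a regular instance, a number $r_0$, and maps $\lambda\mapsto u(\lambda)$ and $\lambda\mapsto\omega(\lambda)\in[0,1]$ such that, for every admissible $D$:*

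*(i) every $\lambda$ satisfies $R(\lambda)\ge r_0-\kappa\big(\omega(\lambda)\bar F(u(\lambda))+10^{-3}\big)$;*

*(ii) for every $\varepsilon$-run, $u(\lambda_T)$ is a transcript and $R(\lambda_T)\le r_0-\kappa\big(\bar F(u(\lambda_T))-10^{-3}\big)$.*

The difficulty is that later queries may depend on earlier answers at a precision far finer than the error of one step. We store the answers on a manifold whose metric grows exponentially with time. Each answer can move only during its own time window. Afterwards it is almost frozen, and a smooth loss can read it at high precision.

## 5 Related Work

**Generalization in HO.** Following [3], stability has been studied through lower bounds [4], finer analyses of stochastic methods [5] and a bias-variance decomposition [6]. These works analyze given algorithms. Corollary 1 instead gives the data requirement of the best possible algorithm.

**Adaptive data analysis.** One can answer $T$ adaptive scalar queries with $\tilde O(\sqrt T/\varepsilon^2)$ samples [7, 8]. Theorem 4 rules out a dimension-free analogue for hypergradients. The lower bounds of [9, 10] use an analyst who knows the distribution, a feature questioned by Elder [11]. In our setting the analyst is gradient descent on a fixed public loss.

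Maintaining a proxy distribution and correcting it after mistakes is an idea from private multiplicative weights [12] and statistical query theory [13]. Counting transcripts is also standard [7, 14]. The closest work to Theorem 2 is that of Ghazi et al. [15], who answer vector queries when only some features are private, and of Huh [16], who answers scalar queries on dense distributions at a cost logarithmic in $T$ and of order $\varepsilon^{-4}$. Theorem 2 adapts this line of work. Theorem 1 differs in that its list is nonadaptive and dimension-free. By aiming at the risk rather than at the answers, it attains the optimal order $\varepsilon^{-2}\log T$.

**Lower bound techniques.** Arjevani et al. [17] bound the number of oracle calls needed to find stationary points, whereas we count samples and measure risk. Eq. (8) below is a Gaussian fingerprinting identity in the tradition of [18]. Such identities also show that stochastic convex optimization requires memorization [19]. Abbe et al. [20] emulate statistical query algorithms by gradient descent. Theorem 5 additionally controls the range and smoothness of the loss and handles a whole vector query at once. Hyperbolic geometry appears in lower bounds for noisy gradient methods in [21]. Our tensor-power test borrows the typical-subspace idea from quantum information.

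## 6 Conclusion

We determined the data needed to match the guaranteed test risk of UD. With rough reference data, CV on a suitable list matches UD using logarithmically many validation samples. Without such data, every algorithm needs a nearly linear number.

Three problems remain. First, the dimension in Theorem 4 is enormous, and we do not characterize the dependence on a bounded dimension. Second, our optimal algorithm takes time exponential in $1/\varepsilon^2$, while the efficient one uses more samples. Third, the lower bounds are for a constant excess risk, and we do not determine the optimal rate as the excess tends to zero.

## A Proofs of the Main Results

### A.1 Proof of Theorems 1 and 2

We use two standard facts.

- **(F1)** The mean of $b$ i.i.d. vectors of norm at most $B$ is within $B(1+\sqrt{2x})/\sqrt b$ of its expectation with probability at least $1-e^{-x}$. This follows from a second moment bound and McDiarmid's inequality.
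- **(F2)** If $\hat\lambda$ is selected in any way from at most $e^H$ candidates that are independent of the validation set, then $|\mathbb E[R(\hat\lambda)-\hat R(\hat\lambda)]|\le\sqrt{H/(2m)}$. This is the sub-Gaussian maximal inequality, as in [3, Theorem 4].

Consider guided UD with a guide $G$ in place of $\nabla\hat R$, where $G$ is either $\nabla R$ or $\nabla\hat R$. Call a round *accurate* if

$$\|g-\mathbb E_Q[wv]\|\le\varepsilon/8\qquad\text{and}\qquad\|G(\lambda)/L(\lambda)-\mathbb E_Dv\|\le\varepsilon/8 .$$

Whether round $j$ is accurate, and whether it is a correction, are decided before $\xi_j$ is revealed.

**Lemma 1.** *The probability that $k$ corrections occur before the first inaccurate round is at most $\delta/2$.*

*Proof.* Let $w^*=dD/dQ$ and $\Psi=\mathbb E_Q(w-w^*)^2$. Initially $\Psi\le B$. In an accurate correction round put

$$\Delta=\mathbb E_Q[(w^*-w)v],\qquad e=\hat\Delta/\|\hat\Delta\| .$$

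We have $\|\hat\Delta\|>3\varepsilon/4$ and $\|\Delta-\hat\Delta\|\le\varepsilon/4$. Hence $\langle\Delta,e\rangle\ge\varepsilon/2$, and the component $\Delta_\perp$ orthogonal to $e$ has norm at most $\varepsilon/4$.

Clipping does not increase the distance to $w^*$. Expanding the square, the new value $\Psi_+$ satisfies

$$\frac{\Psi-\Psi_+}{\varepsilon^2}\ \ge\ X:=\frac{|\langle\xi_j,e\rangle|}4+\frac{\sigma_j\langle\xi_j,\Delta_\perp\rangle}{2\varepsilon}-\frac{\mathbb E_Q\langle\xi_j,v\rangle^2}{16}.$$

Condition on the past. The middle term has mean zero, so $\mathbb EX\ge\frac14\sqrt{2/\pi}-\frac1{16}>\frac18$. Since $\|v\|\le1$, the inequalities of Hölder and Jensen give $\mathbb Ee^{|X|}\le C$. A second-order expansion then gives $\mathbb Ee^{-c_1X}\le e^{-c_1/16}$ for an absolute $c_1>0$.

Let $i$ count the corrections so far. The process $\exp(c_1\Psi/\varepsilon^2+c_1i/16)$, stopped before the first inaccurate round, is a supermartingale. Since $\Psi\ge0$, the probability of reaching $i=k$ is at most $\exp(c_1B/\varepsilon^2-c_1k/16)\le\delta/2$. ∎

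Suppose all rounds are accurate and fewer than $k$ corrections occur. Then every step has $\|g-\mathbb E_Dv\|\le7\varepsilon/8$, so the steps form an $\varepsilon$-run. Each reference batch is independent of the past. By (F1), the first accuracy condition holds in all rounds with probability at least $1-\delta/2$.

*Theorem 1.* The number of scripts is at most $2^k\sum_{i\le k}\binom{T+k}i\le e^H$. With $G=\nabla R$ the second accuracy condition always holds. So with probability at least $1-\delta$, the script written by this guide gives an $\varepsilon$-run, whose endpoint lies in $\mathcal L$. Thus

$$\mathbb E\hat R(\hat\lambda_{cv})\le\mathbb E\min_{\mathcal L}R\le R_\varepsilon+\delta,$$

and (F2) completes the proof. ∎

*Theorem 2.* Since $\hat\lambda_g\in\mathcal L$, the gap bound is (F2). All scripts together visit at most $(T+1)e^H$ points, and these are independent of the validation set. Also $\log((T+1)/\delta)\le CH$. By (F1) and a union bound, $m\ge CH/\varepsilon^2$ ensures the second accuracy condition at all these points with probability at least $1-\delta$. Now apply Lemma 1. ∎

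### A.2 Proof of Theorem 3

We use Theorem 5, which is proved in Appendix B, and take $\delta_0=\kappa/20$. Let $a=A\varepsilon$, $k=\lfloor a^{-2}\rfloor$ and $N=\lfloor cT/\log T\rfloor$. Let $Q$ be uniform on $\{\pm1\}^N$. For each $k$-subset $I\subset[N]$, define

$$\frac{dD_I}{dQ}(z)=1+\sin\Big(a\sum_{t\in I}z_t\Big).$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals 0 below $0.2$ and 1 above $0.4$. The program has $E_t=\mathbb R$ and

$$g_t=z_t,\qquad F(u;z)=\sin\Big(a\sum_t\phi_tz_t\Big),\qquad\phi_t=\phi(u_t).$$

Its scale is $M=CN$, so Theorem 5 applies.

We have $\bar g_t=\sin a\,\cos^{k-1}a$ for $t\in I$, and $\bar g_t=0$ otherwise. In particular $D_I$ is admissible. The product formula for sines gives

$$\bar F(u)=\frac12\prod_{t\notin I}\cos(a\phi_t)\Big[\prod_{t\in I}\cos(a-a\phi_t)-\prod_{t\in I}\cos(a+a\phi_t)\Big]\in\Big[0,\frac12\Big].$$

As $a\to0$, $\bar g_t/a\to e^{-1/2}>0.6$ for $t\in I$. So for small $a$, every transcript has $\phi_t=\mathbf 1\{t\in I\}$, and therefore

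$$\bar F=\tfrac12(1-\cos^k2a)\ge0.4 .$$

For general $u$, we use $\cos x\le e^{-x^2/2}$ and telescope the bracket:

$$\bar F(u)\le\exp\Big(-\frac{a^2}2\sum_{t\notin I}\phi_t^2\Big)\cdot a^2\sum_{t\in I}\phi_t .$$

Both factors are at most 1. If $\bar F(u)\ge0.2$, the set $\{t:\phi_t\ge0.1\}$ therefore has at most $400k$ elements and contains at least $k/10$ elements of $I$. For fixed $u$ and uniformly random $I$, this has probability at most

$$2^k(400k/N)^{k/10}\le T^{-k/50},$$

because $k\le T^{2/3}$ and $T$ is large.

Call $\lambda$ *successful* if $\bar F(u(\lambda))\ge0.2$. The likelihood ratio of $m$ samples against $Q^m$ is at most $2^m$, so an algorithm succeeds with probability at most $2^mT^{-k/50}$. A list contains a successful point with probability at most $|\mathcal L|T^{-k/50}$.

Under the hypotheses of (a) and (b), these probabilities are at most $0.1$. The expected value of $\omega\bar F$, or of its maximum over the list, is then at most $0.25$. By Theorem 5, the excess over $R_\varepsilon$, averaged over $I$, is at least $0.148\kappa\ge2\delta_0$. ∎

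### A.3 Proof of Theorem 4

The program asks for a sequence of high-dimensional means. A sample that influences one answer responds to that answer differently from a fresh sample. We arrange that such a sample carries almost no information about the later queries.

Let $a=A\varepsilon$ and $N=\lfloor cT/\log(T/\varepsilon)\rfloor\ge1$. It suffices to treat $1\le m\le N/(900a^2)$. Put

$$\Lambda=\lceil N/a\rceil,\qquad\tau=\Lambda^{-2},\qquad n=\Lambda^6,\qquad\zeta^2=2e^{-\Lambda^2/288}.$$

Then $Nm\tau\le1$, and $\Lambda$ is large because $\varepsilon$ is small.

**The program.** Starting from $H_0=\mathbb R$, define

$$d_t=d_*\dim H_{t-1},\qquad E_t=\mathbb R^{d_t},\qquad H_t=(H_{t-1}\oplus E_t\oplus\mathbb R^3)^{\otimes2n}.$$

The notation $o(1)$ refers to $d_*\to\infty$ with everything else fixed. Write $u^\circ=u/\sqrt{1+\|u\|^2}$. For a unit vector $\psi\in H_{t-1}$, a vector $u\in E_t$ and $|r|\le2$, define the unit vector

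$$\varphi(\psi,u,r)=\frac1{\sqrt3}\Big(\psi,\ u^\circ,\ \frac1{\sqrt{1+\|u\|^2}},\ \sqrt{\tfrac12+\tfrac r8},\ \sqrt{\tfrac12-\tfrac r8}\Big).$$

A data point is a sequence $Y$ of matrices $Y_t:H_{t-1}\to E_t$ of norm at most 2. Set $\psi_0^Y=1$ and

$$r_t^Y=\langle u_t^\circ,Y_t\psi^Y_{t-1}\rangle,\qquad\psi_t^Y=\varphi(\psi^Y_{t-1},u_t,r_t^Y)^{\otimes2n}.\tag{3}$$

The queries and the reward are

$$g_t=Y_t\psi_{t-1}^Y,\qquad F=\mathrm{sat}\Big(\frac1{aN}\sum_tr_t^Y\Big).$$

Here $\mathrm{sat}$ is a fixed smooth function with bounded derivatives, bounded by 2, and equal to the identity on $[-1.5,1.5]$.

This program has scale $M=\Lambda^{13}$. Indeed, suppose the first two derivatives of $\psi_{t-1}^Y$ are at most 1 in $\|\cdot\|_t$. In the norm $(\|v\|_t^2+\|v_t\|^2)^{1/2}=\|v\|_{t+1}/M$, those of $r_t^Y$ are then at most $C$, and those of $\psi_t^Y$ at most $Cn^2\le M$. This closes the induction and also gives the bounds for $F$. Hence Theorem 5 applies.

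**Projections.** We define orthogonal projections $P_t$ on $H_t$ that depend only on $Y_1,\dots,Y_t$, starting from $P_0=1$.

Let $\mathsf B$ be the symmetric operator on $H_{t-1}\oplus E_t\oplus\mathbb R^3$ with quadratic form

$$(\psi,x,p_0,p_1,p_2)\mapsto3\langle x,Y_t\psi\rangle-12(p_1^2-p_2^2).$$

It has norm at most 12. On $n$ tensor factors, average the $n$ copies of $\mathsf B$ that each act on one factor. Let $\Pi$ be the spectral projection of this average onto $[-\tau,\tau]$. Put

$$P_t=\Pi\otimes(P_{t-1}\oplus I)^{\otimes n}.$$

For $\varphi=\varphi(\psi,u,r)$, let $\eta=\langle\varphi,\mathsf B\varphi\rangle=\langle u^\circ,Y_t\psi\rangle-r$. Expanding $\varphi$ in an eigenbasis of $\mathsf B$ gives

$$\|P_t\varphi^{\otimes2n}\|^2=\Pr(|\bar X|\le\tau)\,\Big(1-\tfrac13\|(I-P_{t-1})\psi\|^2\Big)^n,$$

where $\bar X$ is the average of $n$ i.i.d. variables in $[-12,12]$ with mean $\eta$. Hoeffding's inequality yields

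$$|\eta|\ge2\tau\ \text{ or }\ \|(I-P_{t-1})\psi\|\ge\tau\quad\Longrightarrow\quad\|P_t\varphi^{\otimes2n}\|\le\zeta .\tag{4}$$

If $\eta=0$, it yields instead $\|(I-P_t)\varphi^{\otimes2n}\|^2\le\zeta^2+n\|(I-P_{t-1})\psi\|^2$. A sample's own states always have $\eta=0$, so

$$\|(I-P_t)\psi_t^Y\|\le\zeta n^{N/2}.\tag{5}$$

**The distributions.** Draw hidden matrices $U_t:H_{t-1}\to E_t$ with independent $N(0,a^2/d_t)$ entries. A sample from $D_U$ is generated in the order $t=1,\dots,N$ by

$$\tilde Y_t=U_tP_{t-1}+W_t,$$

where $W_t$ has independent $N(0,1/d_t)$ entries. We set $Y_t=\tilde Y_t$ if $\|\tilde Y_t\|\le2$, and $Y_t=0$ otherwise. Define $r_t^U$ and $\psi_t^U$ by Eq. (3), truncating each $U_t$ in the same way.

Call $U$ *good* if all singular values of all $U_t/a$ lie in $[0.99,1.01]$. Recall that a $d\times p$ matrix with independent $N(0,1/d)$ entries has all singular values within $\sqrt{p/d}+x/\sqrt d$ of 1 with probability at least $1-2e^{-x^2/2}$. Thus, with probability $1-o(1)$, the following hold:

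- $U$ is good;
- for each $t$, the noise matrices of the $m$ samples satisfy $\|[W_{1,t},\dots,W_{m,t}]\|\le3/2$;
- no truncation occurs.

All operator norms involved have bounded second moments. The complementary event therefore contributes $o(1)$ to every expectation below.

**Lemma 2** (Fresh samples). *For large $d_*$, every good $U$ and every $u$,*

$$\|\bar g_t(u)-U_t\psi^U_{t-1}\|\le\frac a{100},\qquad\Big|\bar F(u)-\frac1{aN}\sum_tr_t^U\Big|\le\frac1{100}.$$

*Proof.* Outside an event of probability $o(1)$,

$$Y_t\psi^Y_{t-1}=U_t\psi^Y_{t-1}-U_t(I-P_{t-1})\psi^Y_{t-1}+W_t\psi^Y_{t-1}.\tag{6}$$

Given $Y_1,\dots,Y_{t-1}$, the last term has law $N(0,I/d_t)$. Its inner product with $u_t^\circ$ is therefore $o(1)$ in probability, uniformly in $u$ and $U$. Let $e_t=\|\psi_t^Y-\psi_t^U\|$. By Eq. (5),

$$|r_t^Y-r_t^U|\le e_{t-1}+\zeta n^{N/2}+o(1),\qquad e_t\le2n\big(e_{t-1}+|r_t^Y-r_t^U|\big).$$

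Both quantities are thus at most $(6n)^N(\zeta n^{N/2}+o(1))$. Since $N\le\Lambda$, this is at most $e^{-\Lambda}$ with probability $1-o(1)$. Take expectations in Eq. (6) and in the definition of $F$, and use $e^{-\Lambda}\le a/1000$. ∎

So $D_U$ is admissible for good $U$. A transcript has $\|u_t-U_t\psi^U_{t-1}/a\|\le0.11$, which gives

$$r_t^U/a\ge\frac{0.99\cdot0.88}{\sqrt{1+1.12^2}}>0.57 .$$

Hence every transcript has $\bar F\ge1/2$.

**Lemma 3** (Reused samples). *For any $u$ and $\omega\in[0,1]$ computed from the $m$ samples,*

$$\mathbb E\Big[\omega\sum_tr_t^U\Big]\le6a^2\sqrt{Nm}+o(1).\tag{7}$$

*Proof.* Give the algorithm the untruncated matrices, and fix its internal randomness. The projections $P_{i,t}$ of sample $i$ are functions of the data. The posterior density of $U$ is therefore proportional to

$$\prod_t\exp\Big[-\frac{d_t}2\Big(\frac{\|U_t\|_F^2}{a^2}+\sum_i\|\tilde Y_{i,t}-U_tP_{i,t-1}\|_F^2\Big)\Big].$$

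The score of a Gaussian density has mean zero. So $U_t/a^2-\sum_iW_{i,t}P_{i,t-1}$ has mean zero given the data and $U_1,\dots,U_{t-1}$. These determine $\omega$, $u$ and $\psi:=\psi^U_{t-1}$. Hence

$$\mathbb E\big[\omega\langle u_t^\circ,U_t\psi\rangle\big]=a^2\,\mathbb E\Big[\omega\sum_{i=1}^m\langle u_t^\circ,W_{i,t}P_{i,t-1}\psi\rangle\Big].\tag{8}$$

We bound the inner sum on the event of probability $1-o(1)$ above. Say that sample $i$ is *spent at time $t$* if $\|P_{i,t}\psi_t^U\|\le\zeta$. No sample is spent at time 0. By Eq. (4), a spent sample stays spent. There are three kinds of terms.

1. A sample spent at time $t-1$ contributes at most $2\zeta\le4\tau$.

2. Suppose sample $i$ is not spent at time $t$, and put $\eta_i=\langle u_t^\circ,Y_{i,t}\psi\rangle-r_t^U$. By Eq. (4), $|\eta_i|<2\tau$ and $\|(I-P_{i,t-1})\psi\|<\tau$. Its term equals
$$\eta_i+\langle u_t^\circ,(U_t-W_{i,t})(I-P_{i,t-1})\psi\rangle\le4\tau .$$

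3. The $k_t$ samples that become spent at time $t$ contribute at most $2\sqrt{k_t}$ together, by the bound on $[W_{1,t},\dots,W_{m,t}]$.

Since $\sum_tk_t\le m$, the total over $t$ is at most $4Nm\tau+2\sqrt{Nm}\le6\sqrt{Nm}$. ∎

Apply Lemmas 2 and 3 to $u(\hat\lambda)$ and $\omega(\hat\lambda)$, where $\hat\lambda$ is the algorithm's output. Averaged over good $U$, and for large $d_*$,

$$\mathbb E[\omega\bar F]\le6a\sqrt{m/N}+0.01+o(1)\le\tfrac14 .$$

By Theorem 5, the expected excess over $R_\varepsilon$ is at least $0.248\kappa\ge2\delta_0$ for some good $U$. ∎

### A.4 Proof of Corollary 1

For sufficiency, one of $m$ and $m'$ is at least $\frac C2\varepsilon^{-2}T\log T$. If it is $m$, use a fresh validation batch at each step and apply (F1). If it is $m'$, apply Theorem 1 with $\delta=\delta_0/2$.

The first impossibility claim is Theorem 3(a), where $Q$ is known. The second is Theorem 4 with $Q=D$, applied to all $m+m'$ samples. ∎

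## B Construction for Theorem 5

Here $O(\cdot)$ hides absolute constants, and $\vartheta$ is a small absolute constant chosen after them. Let $C_0\ge20$ be the absolute constant fixed in Section B.2. Set

$$A=\frac{C_0}\vartheta,\quad\kappa=\frac\vartheta{C_0},\quad S=\frac{\vartheta T}{7C_0},\quad\gamma=\frac S\vartheta,\quad J=\frac S{N+2},\quad s_t=tJ .$$

The hypotheses of the theorem ensure that $a\le\vartheta^2$, $S\ge\vartheta^{-2}$ and $J\ge10\log(MT/\varepsilon)$.

### B.1 The Geometry

Let $E=\bigoplus_tE_t$. Let $\mu(s)$ multiply the block $E_t$ by

$$\mu_t(s)=\sqrt{2\cosh(2(s-s_t))}.$$

Then $\mu_t(s)\ge e^{|s-s_t|}$ and $\mu_t(s')\le e^{|s-s'|}\mu_t(s)$. The *local coordinates* at $(s,x)\in\mathbb R\times E$ are

$$(\sigma,y)\mapsto(s+\sigma,\ x+\mu(s)^{-1}y).$$

**Lemma 4.** *There are an absolute constant $r\in(0,1)$ and a smooth map $\Phi$ from $\mathbb R\times E$ to the unit sphere of a Hilbert space with the following properties.*

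*(a) In local coordinates at any point, the derivatives of $\Phi$ up to order three are $O(1)$ for $|\sigma|,\|y\|\le1$. At the base point, $\Gamma=\partial_y\Phi$ is an isometry.*

*(b) The function $x'\mapsto\langle\Phi(s,x),\Phi(s',x')\rangle$ has its unique maximum at $x'=x$.*

*(c) If $\|p-\Phi(s,x)\|<r$, then $x'\mapsto\langle p,\Phi(s,x')\rangle$ has a unique maximizer $\pi(p,s)$. In local coordinates, its first two derivatives in $(p,s)$ are $O(1)$. At $p=\Phi(s,x)$ we have $\partial_p\pi=\Gamma^\top$.*

*Proof.* Consider the kernel

$$\prod_\pm\Big[\cosh(s-s')+\frac12\sum_te^{\pm(s+s'-2s_t)}\|x_t-x_t'\|^2\Big]^{-1}.$$

With $\tilde x=(e^{-s_t}x_t)_t$, its $+$ factor equals

$$2e^{-s-s'}\int_0^\infty\exp\big[-v\,(e^{-2s}+e^{-2s'}+\|\tilde x-\tilde x'\|^2)\big]\,dv .$$

This is positive definite because Gaussian kernels are. The same holds for the other factor, and hence for the product. Let $\Phi$ be a feature map of the kernel. Property (b) is immediate.

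In local coordinates the kernel is

$$\prod_\pm\Big[\cosh(\sigma-\sigma')+\tfrac12e^{\pm(\sigma+\sigma')}\|B_\pm(y-y')\|^2\Big]^{-1},$$

where $B_\pm$ are diagonal and $B_+^2+B_-^2=I$. On the stated region, its derivatives of each fixed order are bounded by absolute constants. A feature map of a smooth kernel is smooth, and inner products of its derivatives are mixed derivatives of the kernel. This gives the bounds in (a).

At $\sigma=\sigma'=0$ and $y'=0$, the kernel is a function $k_0(y)$ with

$$k_0(y)=1-\tfrac12\|y\|^2+O(\|y\|^4),\qquad k_0(y)\le\big(1+\tfrac12\|y\|^2\big)^{-1}.$$

The expansion shows that $\Gamma$ is an isometry.

The function in (c) differs from $k_0$ by less than $r$ everywhere, and by $O(r)$ in $C^2$ on the unit ball. Its maximizers therefore satisfy $\|y\|=O(\sqrt r)$. For small $r$, its Hessian is at most $-I/2$ on that ball. This gives uniqueness. The implicit function theorem, applied to $(\partial_y\Phi)^\top p=0$, gives the remaining claims. ∎

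Note that $\Phi(s,\pi(p,s))$ is the point of $\Phi(s,E)$ nearest to $p$. Also, $\pi$ does not change when $p$ is multiplied by a positive scalar.

### B.2 The Loss

Fix a nonzero smooth bump $\chi:\mathbb R\to[0,1]$ supported in $[0,1]$. Fix a smooth step $\chi_+$ that rises from 0 to 1 on $[0,1]$. Put

$$I_0=\int\frac{\chi(s)}{2\cosh2s}\,ds,\qquad\iota=\frac{I_0a}\vartheta\ge\varepsilon .$$

With $x_t^\circ=x_t/\sqrt{1+\|x_t\|^2}$, define

$$V(s,x;z)=-\sum_{t=1}^N\chi(s-s_t)\,\langle x_t^\circ,g_t(x/\iota;z)\rangle-\chi_+(s-s_{N+1})\,F(x/\iota;z).$$

At most one term is active at each $s$, so $|V|\le2$.

When $s\ge s_t$, a local increment $y$ satisfies

$$\|\mu(s)^{-1}y/\iota\|_t\le\iota^{-1}Me^{-J}\|y\|\le(\varepsilon/T)^9\|y\|.\tag{9}$$

Hence the first two local derivatives of $V$ are $O(1)$. For admissible $D$, the local gradient $q=\partial_y\mathbb E_DV$ has blocks

$$q_t=-\chi(s-s_t)\,\mu_t(s)^{-1}\,\frac{\partial x_t^\circ}{\partial x_t}\,\bar g_t(x/\iota),\tag{10}$$

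up to an error of total norm $O((\varepsilon/T)^9)$. In particular $\|q\|\le3a$.

The *tube* is the set of $(p,s)$ with $\mathrm{dist}(p,\Phi(s,E))<r$. In the tube let $\nu=p-\Phi(s,\pi(p,s))$. Let $\mathrm{cut}\in[0,1]$ be a fixed smooth function of $\|\nu\|^2$ that equals 1 for $\|\nu\|\le r/4$ and 0 for $\|\nu\|\ge r/2$. Define

$$G(p,s;z)=\mathrm{cut}\cdot\Big(\tfrac12\|\nu\|^2+V(s,\pi(p,s);z)\Big)+3(1-\mathrm{cut})$$

in the tube, and $G=3$ outside it. By Lemma 4, $G$ and its first two derivatives are $O(1)$. Moreover, $G$ is constant for $\|p\|\ge2$.

Choose three smooth functions with first derivatives in $[0,1]$ and second derivatives $O(1)$:

- $\beta(s)=s$ for $s\le S$, and $\beta$ is constant for $s\ge S+1$.
- $\rho(s)=1$ for $s\le S+1$, and $\rho(s)=S$ for $s\ge3S$.
- $\mathrm{cl}=0$ for $s\le-1$, $\mathrm{cl}'=1$ on $[0,3S+1]$, and $\mathrm{cl}=\mathrm{cl}_{\max}$ for $s\ge3S+2$.

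Add a real clock coordinate $\varsigma$, write $s=\vartheta\varsigma$, and set

$$f(p,\varsigma;z)=-\frac{\mathrm{cl}(s)}\vartheta+\rho(s)\,G\Big(\frac p{\rho(s)},\beta(s);z\Big).$$

With $\hat p=p/\rho$, the second term has $p$-gradient $\nabla_pG$. Its $s$-derivative is

$$\rho'\big(G-\langle\hat p,\nabla_pG\rangle\big)+\beta'\partial_sG,$$

because $\rho=1$ wherever $\beta'\ne0$. These expressions and their derivatives are $O(1)$. So the gradient and Hessian of $f$ are bounded by an absolute constant, which we take as $C_0$. Also $|f|\le10\gamma$.

Restrict $p$ to a finite-dimensional subspace that contains $\Phi(0,0)$. We also require it to be within $\vartheta a$ of all vectors $\Phi(s,x)$ and $\Gamma y$ with $s\in[0,S+1]$, $\|x\|\le T$ and $\|y\|\le1$. Such a subspace exists by compactness.

The regular instance is

$$h(\lambda,z)=\frac12+\frac{f(\gamma\lambda;z)}{C_0\gamma},\qquad\gamma\lambda_0=(\Phi(0,0),0).$$

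In the variables $(p,\varsigma)=\gamma\lambda$, an $\varepsilon$-run is gradient descent on $\bar f=\mathbb E_Df$ with step $\alpha=1/C_0$ and errors of norm at most $C_0\varepsilon=\vartheta a$.

### B.3 The Dynamics

A subscript $+$ denotes the value after one step. The clock satisfies

$$s_+-s=\alpha\vartheta\big(\mathrm{cl}'(s)+O(\vartheta)\big).\tag{11}$$

So $s$ increases until it passes $3S+1$. This happens within $T$ steps, and afterwards $s\ge3S$.

Abbreviate $\beta=\beta(s)$, $\rho=\rho(s)$, $\alpha'=\alpha/\rho$, $x=\pi(\hat p,\beta)$ and $\nu=\hat p-\Phi(\beta,x)$. Eq. (11) gives

$$\rho/\rho_+=1+O(\alpha'\vartheta),\qquad\beta_+-\beta=O(\alpha'\vartheta).\tag{12}$$

The second bound uses that $\beta$ changes only when $\rho\le2$.

**Lemma 5.** *In every step, the local increment $y=\mu(\beta)(x_+-x)$ satisfies*

$$y=-\alpha'\big(q+O(\vartheta a)\big).$$

*Proof.* For a large absolute constant $C_1$, we maintain two invariants:

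- **(I1)** $\|\nu\|\le C_1\vartheta$.
- **(I2)** $\hat p=v+e$, where $\|e\|\le C_1a$ and $v=\sum_jc_j\Phi(\beta_j,x)$ for some $\beta_j$ and $c_j\ge0$ with $\sum_jc_je^{|\beta_j-\beta|}\le2$.

Both hold initially. The bound on the earlier increments also gives $\|x\|\le T$.

By (I1) and Lemma 4, $\nabla_p\bar f=\nu+\Gamma q+O(\vartheta a)$. Projecting onto the chosen subspace changes this by $O(\vartheta a)$. Hence $\hat p_+=(\rho/\rho_+)(\tilde v+\tilde e)$, where

$$\tilde v=(1-\alpha')v+\alpha'\Phi(\beta,x),\qquad\tilde e=e-\alpha'\big(e+\Gamma q+O(\vartheta a)\big).$$

For small $\vartheta$, each term $O(\vartheta a)$ in this proof has norm at most $a$. By Eq. (12),

$$\|\nu_+\|\le\|\hat p_+-\Phi(\beta_+,x)\|\le(1-\alpha')\|\nu\|+C\alpha'\vartheta,$$

with $C$ independent of $C_1$. This preserves (I1).

Now express $\pi$ in local coordinates at $(\beta,x)$. By Lemma 4(b), $\pi(v,\beta)=\pi(\tilde v,\beta_+)=0$. Define

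$$\Xi(v,\beta,e)=\pi(v+e,\beta)-\pi(v,\beta)=\int_0^1\partial_p\pi(v+\tau e,\beta)\,e\,d\tau .$$

Then $\Xi(v,\beta,e)=0$ and, by scale invariance, $y=\Xi(\tilde v,\beta_+,\tilde e)$.

All points involved are within $O(\vartheta)$ of $(\Phi(\beta,x),\beta)$, so $\partial_p\pi=\Gamma^\top+O(\vartheta)$ there. In particular, $\Xi(v,\beta,e)=0$ gives $\Gamma^\top e=O(\vartheta a)$.

We pass from $(v,\beta,e)$ to $(\tilde v,\beta_+,\tilde e)$ in two moves. The pair $(v,\beta)$ moves by $O(\alpha'\vartheta)$. This changes $\Xi$ by $O(\alpha'\vartheta a)$, since the second derivatives of $\pi$ are bounded. Replacing $e$ by $\tilde e$ then changes $\Xi$ by

$$\big(\Gamma^\top+O(\vartheta)\big)(\tilde e-e)=-\alpha'\big(q+O(\vartheta a)\big).$$

This proves the formula for $y$, and shows that $\|y\|\le4\alpha'a$.

It remains to restore (I2). Replace $x$ by $x_+$ in each term of $\tilde v$. Since $\Gamma$ is an isometry at every point,

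$$\|\Phi(\beta_j,x_+)-\Phi(\beta_j,x)\|\le e^{|\beta_j-\beta|}\|y\|.$$

So $\tilde v$ moves by at most $8\alpha'a$. Therefore

$$\|e_+\|\le(1+O(\alpha'\vartheta))\big((1-\alpha')C_1a+12\alpha'a\big)\le C_1a .$$

The new weighted sum of coefficients is at most $(1+O(\alpha'\vartheta))(2-\alpha')\le2$. ∎

### B.4 Proof of Theorem 5

Let $r_0=\frac12-\mathrm{cl}_{\max}/(\vartheta C_0\gamma)$. If $s>S+1$ and $(\hat p,\beta)$ is in the tube, put

$$u(\lambda)=\pi(\hat p,\beta)/\iota,\qquad\omega(\lambda)=\rho/S .$$

Otherwise put $u(\lambda)=0$ and $\omega(\lambda)=0$.

*(i)* In the first case $G\ge V=-F$, so $\rho\,\mathbb E_DG\ge-S\omega\bar F$. In the other case $\rho G\ge-2$. Since $\kappa=S/(C_0\gamma)$ and $2/S\le10^{-3}$, claim (i) follows.

*(ii)* By Lemma 5 and Eq. (10), each step changes $x_t$ by

$$\alpha'\chi(\beta-s_t)\,\mu_t(\beta)^{-2}\,\frac{\partial x_t^\circ}{\partial x_t}\,\bar g_t(x/\iota)+O\Big(\frac{\alpha'\vartheta a}{\mu_t(\beta)}\Big).$$

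We sum this over the run, using three estimates.

1. By Eq. (11), $\sum\alpha'/\mu_t(\beta)\le O(1/\vartheta)+Te^{-J}=O(1/\vartheta)$. The error terms therefore add up to $O(a)$. It also follows that $\|x_t\|=O(a/\vartheta)$ throughout, so $\partial x_t^\circ/\partial x_t=I+O(\vartheta)$.

2. By Eq. (9), once $s\ge s_t$ the vector $\bar g_t(x/\iota)$ stays within $\vartheta a$ of its final value.

3. While $\chi(\beta-s_t)\ne0$, we have $\alpha'=\alpha$ and $\beta=s$. By Eq. (11), $\vartheta\sum\alpha\chi(s-s_t)\mu_t(s)^{-2}$ is a Riemann sum up to a factor $1+O(\vartheta)$, and it equals $I_0+O(\vartheta)$.

At the end of the run, therefore, $x_t=(I_0/\vartheta)\,\bar g_t(x/\iota)+O(a)$. Dividing by $\iota$ gives

$$u_t=\bar g_t(u)/a+O(\vartheta),$$

so $u$ is a transcript.

Finally, the run ends with $s\ge3S$. Thus $\rho=S$ and $\mathrm{cl}(s)\ge\mathrm{cl}_{\max}-2$. Together with (I1), this gives

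$$R(\lambda_T)\le r_0-\kappa\Big(\bar F(u)-\frac2{\vartheta S}-\frac{C_1^2\vartheta^2}2\Big)\le r_0-\kappa\big(\bar F(u)-10^{-3}\big).\qquad∎$$
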